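# Optimal Memory Cells for Quantum Reading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reading capacities of an optical memory depend on its marginal cell, that is, on the reflectivities used for writing and on their probabilities. We ask which cell is the best. We consider noiseless pure-loss cells without phase modulation, each probed by its own copy of a transmitter with $n$ mean photons, and a collective measurement of the outputs. For classical transmitters we determine the structure of the optimal cell at every $n>0$. It is unique and discrete, but it has infinitely many reflectivities, which accumulate only at $1/4$. As $k\to\infty$, the best cell with $k$ reflectivities falls short of it by $\exp[-(\gamma+o(1))\,k!\,(4/n)^k]$, where $\gamma>0$ depends on $n$. Thus Smith's finite-support theorem for the Gaussian channel fails for real coherent states. When the transmitter is optimized over all quantum states, the answer changes. For $n$ below a positive threshold, which we do not compute, every optimal cell has just the two reflectivities $0$ and $1$, and we obtain the optimized quantum reading capacity exactly.

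## I. Introduction

A basic problem of information theory is to find the best alphabet for a continuous channel. For the Gaussian channel with bounded amplitude, Smith [1] proved that the optimal input has finitely many values, and that two suffice at low amplitude. The number and positions of these values are still being studied [2,3].

The same problem arises in the quantum reading of optical memories [4], where a symbol is stored as the reflectivity of a cell. Pirandola, Lupo, Giovannetti, Mancini and Braunstein [5] described a large memory by its *marginal cell* $\Phi$, the distribution of the stored channels. They defined the quantum reading capacity $C(\Phi|n)$ at $n$ photons per cell, and its restriction $C_c(\Phi|n)$ to classical light. They computed $C_c$ for binary cells and showed that nonclassical light can exceed it. Later work added noise [6] and adaptive readers [7], and gave computable bounds for a given finite family of channels [8].

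In Ref. [5] the set of reflectivities is given in advance. However, it is the designer of the memory who chooses it. How many reflectivities should a cell have, and does the answer depend on the light that will read it?

The closest earlier results allow the cell to modulate the phase. Guha and Shapiro [9] obtained the capacity in that setting from lossless phase encoding. Tanggara *et al.* [10] optimized attenuation and phase jointly. They found that the phase should be uniform and that, for a large family of probes, finitely many attenuation values are optimal, in analogy with Smith's theorem. To our knowledge, the optimization has not been carried out for the cells of Ref. [5], where only the reflectivity varies.

Here we show that these cells behave differently. With classical light, no finite cell is optimal at any energy. The optimal cell is still discrete, and its levels converge to the midpoint of the amplitude range at a doubly exponential rate, which we determine. The same rate governs the loss of the best $k$-level cell. For comparison, the known constellations for Gaussian and thermal channels under an average power constraint have exponential convergence guarantees [11,12]. With optimal quantum light and low energy, by contrast, a binary cell is exactly optimal.

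Sec. II recalls the model, and Sec. III extends the formula for the classical reading capacity to arbitrary cells. Sec. IV finds the optimal cell for classical transmitters. Sec. V treats nonclassical transmitters, and Sec. VI concludes. Some counting estimates are proved in the Appendix.

## II. Model of memory: cells with many levels

A *level* is an amplitude $t=\sqrt\kappa\in[0,1]$, where $\kappa$ is the reflectivity. It acts on each signal mode as the pure-loss channel $a\to ta+\sqrt{1-t^2}\,a_E$, with the environment in the vacuum. A marginal cell is a probability measure $\Phi$ on the levels.

A transmitter is a state of any number of signal and reference modes, with $n$ mean photons in the signals altogether. It is classical if it is a mixture of coherent states. As in Ref. [5], every cell is probed once by its own copy of the transmitter, and the outputs are measured collectively. If $\rho_t$ is the output for level $t$ and $\bar\rho=\int\rho_t\,d\Phi$, the rate is the Holevo information
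$$
\chi=\int D(\rho_t\|\bar\rho)\,d\Phi(t).
$$
Its supremum over all transmitters is $C(\Phi|n)$, and its supremum over classical ones is $C_c(\Phi|n)$. We study
$$
C^*(n)=\sup_\Phi C(\Phi|n),\qquad C_c^*(n)=\sup_\Phi C_c(\Phi|n).
$$
We write $C_c^{(k)}(n)$ for the second supremum restricted to cells with at most $k$ levels.

Information is measured in nats. We denote by $S$ the von Neumann entropy, by $H$ the binary entropy and by $\hat n$ the number operator. We use the following continuity bound [13, Lemma 15]. If two single-mode states have at most $E$ mean photons and $\frac12\|\rho-\sigma\|_1\le\epsilon\le\frac12$, then
$$
|S(\rho)-S(\sigma)|\le 2\epsilon\,S_{\rm th}(E/\epsilon)+H(\epsilon)=O(\epsilon\ln(1/\epsilon)),\tag{1}
$$
where $S_{\rm th}(E)$ is the entropy of the thermal state with $E$ photons.

## III. Classical reading capacity of an arbitrary cell

Refs. [5,6] reduce classical transmitters to a single coherent state, provided that the resulting rate is concave in $n$. They verify this for binary cells from an explicit formula. For general cells it follows from strong subadditivity.

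**Lemma 1.** *For every cell,*
$$
C_c(\Phi|n)=S_\Phi(n):=S\Big(\int|\sqrt n\,t\rangle\langle\sqrt n\,t|\,d\Phi(t)\Big).
$$

**Proof.** Passive optics, independent of $t$, collects the output of a multimode coherent signal into one mode. Hence any coherent transmitter with signal energy $E$ has $\chi=S_\Phi(E)$. Apply strong subadditivity to the average output of three coherent signals with energies $E,\delta,\delta$. This gives
$$
S_\Phi(E+2\delta)+S_\Phi(E)\le2S_\Phi(E+\delta).
$$
Since $S_\Phi$ is continuous by Eq. (1), it is concave. Since $\chi$ is convex in the transmitter, Jensen's inequality shows that no mixture of coherent states exceeds $S_\Phi(n)$. ∎

## IV. Optimal cell for classical transmitters

In this section we allow any range $t_-\le t\le t_+$, with $0\le t_-<t_+\le1$, and restrict $C_c^*$ and $C_c^{(k)}$ accordingly. Set
$$
A=\tfrac12\sqrt n\,(t_+-t_-).
$$
For the full range we have $A^2=n/4$, and the midpoint $t=1/2$ has reflectivity $1/4$.

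**Theorem 1.** *For every $n>0$, exactly one cell maximizes $C_c(\Phi|n)$. All its probability is carried by the levels*
$$
t=\frac{t_++t_-}2\pm\frac{x_j}{\sqrt n},\qquad A=x_1>x_2>\cdots\to0,
$$
*and the two levels with index $j$ have the same probability $w_j>0$. There is a constant $\gamma>0$, depending only on $A$, such that with $\Lambda_k=\gamma\,k!\,A^{-2k}$,*
$$
\ln\frac1{x_j}\sim\frac12\Lambda_{2j-1},\qquad \ln\frac1{w_j}\sim\Lambda_{2j-2}\qquad(j\to\infty),\tag{2}
$$
$$
C_c^*(n)-C_c^{(k)}(n)=\exp[-(1+o(1))\Lambda_k]\qquad(k\to\infty).\tag{3}
$$

**Proof.** We parametrize the cell by the recurrence coefficients of its orthogonal polynomials. In these coordinates, optimality becomes a first-order recursion. Its solution determines the small eigenvalues of the output state, and from these we recover the levels. Throughout, $K$ and the implied constants depend only on $A$.

### A. Coordinates for the optimal cell

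By Lemma 1 and a displacement, we must maximize the entropy of $\rho_\mu=\int|x\rangle\langle x|\,d\mu(x)$ over probability measures on $[-A,A]$. The matrix elements of $\rho_\mu$ give all the moments of $e^{-x^2}\mu$, so $\rho_\mu$ determines $\mu$. By weak compactness, Eq. (1) and strict concavity, there is a unique maximizer $\mu$. Write $\rho=\rho_\mu$ and $C=S(\rho)$. Reflections and translations preserve the entropy, so uniqueness forces $\mu$ to be symmetric and to have $\pm A$ in its support.

The support is infinite. Otherwise, by linear independence, some $|y\rangle$ with $|y|\le A$ would have weight $\delta>0$ outside the range of $\rho$. Holevo's bound for the measurement of that range would give
$$
S\big((1-\epsilon)\rho+\epsilon|y\rangle\langle y|\big)\ge(1-\epsilon)C+H(\epsilon\delta)-\epsilon H(\delta),
$$
which exceeds $C$ for small $\epsilon$.

It is convenient to remove the normalization. Let $|x)=e^{x^2/2}|x\rangle$. For a finite positive measure $\nu$ on $[-A,A]$ with moments $\nu_j$, define
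$$
R=\int|x)(x|\,d\nu,\qquad R_{ij}=\frac{\nu_{i+j}}{\sqrt{i!\,j!}},\qquad \mathcal F=\mathrm{Tr}(R-R\ln R).
$$
If $R=c\sigma$ for a state $\sigma$, then $\mathcal F=c(1-\ln c+S(\sigma))\le e^{S(\sigma)}$, with equality at $c=e^{S(\sigma)}$. Therefore $\nu=e^{C-x^2}\mu$ maximizes $\mathcal F$. From now on $\nu$ is this measure, so that $R=e^C\rho$.

The monic orthogonal polynomials of $\nu$ satisfy $xP_k=P_{k+1}+b_kP_{k-1}$. Put
$$
m_k=\int P_k^2\,d\nu=m_0b_1\cdots b_k,\qquad \ell_k=\frac{m_k}{k!}.
$$
We use the classical parametrization by canonical moments [14]. Symmetric measures on $[-A,A]$ with infinite support and given mass correspond bijectively to sequences $0<g_k<1$, $k\ge1$, through
$$
b_k=A^2(1-g_{k-1})\,g_k,\qquad g_0=0.\tag{4}
$$
In particular, each $g_k$ can be varied freely in both directions.

Expand $x^j=\sum_kc_{jk}P_k$ and set $L_{jk}=c_{jk}\sqrt{k!/j!}$. Orthogonality gives
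$$
R=L\,\ell\,L^T,\qquad \ell=\mathrm{diag}(\ell_0,\ell_1,\dots).\tag{5}
$$
Let $\partial_k=b_k\,\partial/\partial b_k$, taken at fixed $m_0$. The Appendix proves the following estimates.

**Lemma 2.** *The operator $L$ is norm-analytic in any finite number of the $b_k$, and:*

*(a) $\|L\|\le K$ and $\|L^{-1}\|\le K$.*

*(b) $\|\partial_kL\|\le K/k$.*

*(c) The entries of $\partial_kR$ are nonnegative, and $\|\partial_kR\|_1\le\sum_{ij}(\partial_kR)_{ij}\le K\sqrt k\,\ell_k$.*

*(d) If $\sum_kb_k<\infty$, then $L-1$ and $L^{-1}-1$ are compact.*

Let $\lambda_0\ge\lambda_1\ge\cdots>0$ be the eigenvalues of $R$, with real orthonormal eigenvectors $v_j$, and put $h_j=-\ln\lambda_j$. Since $\ell_k/\ell_{k-1}\le A^2/k$, the $\ell_k$ eventually decrease to zero. By Eq. (5), Lemma 2(a) and the min-max principle,
$$
\theta_k:=\lambda_k/\ell_k\in[K^{-1},K],\qquad \lambda_k/\lambda_{k-1}=O(1/k).\tag{6}
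$$

### B. Conditions for optimality

Consider a norm-differentiable family $R(\epsilon)$, with $R(0)=R$, whose ordered eigenvalues are $\lambda_j(1+O(\epsilon))$ uniformly in $j$. Then
$$
\frac{d\mathcal F}{d\epsilon}\Big|_{\epsilon=0}=\sum_jh_j\langle v_j|\dot R|v_j\rangle.\tag{7}
$$
This is first-order perturbation theory in each eigenspace. The sum can be differentiated termwise because the difference quotients are $O(\lambda_j(1+|h_j|))$, which is summable by Eq. (6).

We use two variations. The first changes one $g_k$. Here $R(\epsilon)=M_\epsilon RM_\epsilon^T$ with $M_\epsilon=L(\epsilon)[\ell(\epsilon)/\ell]^{1/2}L^{-1}=1+O(\epsilon)$, so Eq. (7) applies. Define
$$
\Delta_k=\sum_jh_j\langle v_j|\partial_kR|v_j\rangle.
$$
By Eq. (4), only $b_k$ and $b_{k+1}$ change, and stationarity gives
$$
\Delta_{k+1}=\frac{1-g_k}{g_k}\,\Delta_k.\tag{8}
$$

The second variation is $\nu\to(1+\epsilon x^2)\nu$. Here $\dot R=aRa^\dagger$ and $0\le\dot R\le A^2R$, so Eq. (7) applies again. With $a_{ij}=\langle v_i|a|v_j\rangle$, it gives the absolutely convergent identity
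$$
\sum_{ij}h_i\lambda_ja_{ij}^2=0.\tag{9}
$$
The eigenvectors lie in the domain of $\hat n$, because $\hat nR$ is bounded.

### C. Size and sign of the derivatives

Let $k$ be large, and let $\Pi_k$ project onto the Fock states $|i\rangle$ with $i\ge k$. The vector $u_j=\ell^{1/2}L^Tv_j/\sqrt{\lambda_j}$ has unit norm and satisfies $\ell^{1/2}u_j=\sqrt{\lambda_j}\,L^{-1}v_j$. For $j\ge k$ it follows that
$$
\|(1-\Pi_k)u_j\|^2\le K\lambda_j/\ell_{k-1}=O(1/k).
$$
Differentiating Eq. (5), with $\partial_k\ell=\Pi_k\ell$, and using Lemma 2(b), we obtain uniformly in $j\ge k$
$$
\langle v_j|\partial_kR|v_j\rangle=\lambda_j\Big[\|\Pi_ku_j\|^2+2\langle v_j|(\partial_kL)L^{-1}|v_j\rangle\Big]=\lambda_j[1+O(1/k)].
$$
The function $\sqrt\lambda\,\ln(1/\lambda)$ increases for small $\lambda$, so Eq. (6) gives $\sum_{j>k}\lambda_jh_j=o(\lambda_kh_k)$. By Lemma 2(c), the terms of $\Delta_k$ with $j<k$ have total absolute value $O(\sqrt k\,\ell_kh_{k-1})$. Hence
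$$
\Delta_k=\lambda_k\Big[(1+o(1))\,h_k+O(\sqrt k\,h_{k-1})\Big].\tag{10}
$$
The same estimates show that the double series $\sum_k\Delta_k$ converges absolutely. In particular $\Delta_k\to0$.

We now show that all the $\Delta_k$ are positive. The moment $\nu_{2p}$ is homogeneous of degree $p$ in the $b_k$, so $\sum_k\partial_kR=\frac12(\hat nR+R\hat n)$. Therefore $\sum_k\Delta_k=\sum_{ij}h_j\lambda_ja_{ij}^2$. The operator $aR=\int x\,|x)(x|\,d\nu$ is symmetric, which means that $X_{ij}:=a_{ij}\lambda_j$ equals $X_{ji}$. Subtracting Eq. (9) and symmetrizing, we get
$$
\sum_k\Delta_k=\frac12\sum_{ij}X_{ij}^2\,(h_j-h_i)(e^{h_j}-e^{h_i})\ge0.
$$
If this vanished, $a_{ij}$ would be zero whenever $\lambda_i\ne\lambda_j$, and so $a_{ij}=a_{ji}$ for all $i,j$. Then $\|av_0\|=\|a^\dagger v_0\|$, contradicting $[a,a^\dagger]=1$. The sum is thus positive. By Eq. (8) all its terms have the same sign, so $\Delta_k>0$.

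### D. Solution of the recursion

Put $E_k=\Delta_k/\ell_k>0$. Eqs. (4) and (8) give
$$
\frac{E_k}{E_{k-1}}=\frac{k}{A^2g_{k-1}g_k}\ge\frac k{A^2}\qquad(k\ge2).\tag{11}
$$
By Eqs. (6) and (10), for large $k$ we have $h_k\le KE_k+K\sqrt k\,h_{k-1}$. Hence
$$
\frac{h_k}{E_k}\le K+\frac{KA^2}{\sqrt k}\,\frac{h_{k-1}}{E_{k-1}},
$$
and $h_k/E_k$ is bounded. The last term in Eq. (10) is therefore negligible, and
$$
\theta_kh_k\sim E_k.
$$
It follows that $h_k\ge k!A^{-2k}/K$ for large $k$, and that $h_{k-1}/h_k\to0$. Since $b_k=k\ell_k/\ell_{k-1}$, we find $\ln(1/b_k)\sim h_k$. In particular $\sum_kb_k<\infty$.

Next, $g_k>1/2$ for all large $k$. Indeed, once $b_{k+1}\le A^2/4$, Eq. (4) shows that $g_k\le1/2$ implies $g_{k+1}\le1/2$. If this happened for a large $k$, Eq. (8) would make $\Delta_k$ nondecreasing from then on, although it is positive and tends to zero. Consequently $1-g_{k-1}\le2b_k/A^2$ for large $k$, and $\prod_{k\ge1}g_k>0$. Eq. (11) now gives $E_k\sim\gamma\,k!A^{-2k}=\Lambda_k$ for some $\gamma>0$.

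Finally, $\theta_k\to1$. The vectors $y=L^Tv_k$ and $z=L^{-1}v_k$ are bounded and satisfy $\ell_iy_i=\lambda_kz_i$. By Eq. (6), both $\sum_{i<k}y_i^2$ and $\sum_{i>k}z_i^2$ tend to zero. The $v_k$ tend weakly to zero, so Lemma 2(d) gives $\|y-v_k\|\to0$ and $\|z-v_k\|\to0$. Thus $v_k=\pm|k\rangle+o(1)$ and $\theta_k=y_k/z_k\to1$. We have proved
$$
\ln\frac1{\lambda_k}\sim\ln\frac1{\ell_k}\sim\ln\frac1{m_k}\sim\ln\frac1{b_k}\sim\Lambda_k.\tag{12}
$$

### E. The levels and their probabilities

The measure $\nu/m_0$ is the spectral measure of the Jacobi matrix with zero diagonal and off-diagonal entries $\alpha_k=\sqrt{b_k}$. This matrix is compact and has simple spectrum. Hence the support of $\nu$ consists of $0$ and of atoms $\pm x_j$, with $A=x_1>x_2>\cdots\to0$.

The Jacobi matrix exchanges even and odd sites. The $x_j$ are therefore the singular values of the bidiagonal matrix $B$ with $B_{jj}=\alpha_{2j-1}$ and $B_{j,j+1}=\alpha_{2j}$. Write
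$$
B=\mathrm{diag}(\alpha_{2j-1})\,(1+W).
$$
Here $W$ is a weighted shift whose weights $\alpha_{2j}/\alpha_{2j-1}$ tend to zero. Thus $\sum_d\|W^d\|<\infty$, and $1+W$ and its finite leading corners have uniformly bounded inverses. It follows that $x_j/\alpha_{2j-1}$ is bounded above and below. With Eq. (12), this proves the first relation in Eq. (2).

The positive zeros of $P_{2j-2}$ are the singular values of the leading corner of $B$ of size $j-1$. For large $j$ they are at least $\alpha_{2j-3}/K\ge2x_j$. Also $|P_{2j-2}(0)|=b_1b_3\cdots b_{2j-3}$. With $T_j=\nu([-x_j,x_j])$, we obtain
$$
(3/4)^{2j-2}(b_1b_3\cdots b_{2j-3})^2\,T_j\le m_{2j-2}\le A^{4j-4}\,T_j.
$$
The left inequality follows by integrating $P_{2j-2}^2$ over $[-x_j,x_j]$. The right one holds because $P_{2j-2}$ has the least norm among monic polynomials of its degree, including $\prod_{i<j}(x^2-x_i^2)$.

By Eq. (12), $\ln(1/T_j)\sim\Lambda_{2j-2}$. Hence there is no atom at $0$, and $T_{j+1}/T_j\to0$. Since $\mu$ and $\nu$ differ by a bounded factor, the second relation in Eq. (2) follows.

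### F. Cells with finitely many levels

The average output $\sigma$ of a cell with at most $k$ levels has rank at most $k$. So $\rho$ has weight $\delta\ge e^{-C}\lambda_k$ outside the range of $\sigma$. Optimality of $\rho$ and Holevo's bound give
$$
C\ge S\Big(\frac{\rho+\sigma}2\Big)\ge\frac{C+S(\sigma)}2+H(\delta/2)-\frac{H(\delta)}2\ge\frac{C+S(\sigma)}2+\frac{\delta\ln2}2.
$$
Thus $C-S(\sigma)\ge e^{-C}\lambda_k\ln2$.

For the opposite bound we use Gauss quadrature, an idea applied to constellations in Refs. [11,12]. Setting $b_k=0$ replaces $\nu$ by its $k$-point Gauss quadrature, which is supported in $[-A,A]$. Call the corresponding operator $R'$. The moments are polynomials in $b_k$ with nonnegative coefficients, so $0\le R_{ij}-R'_{ij}\le(\partial_kR)_{ij}$. Lemma 2(c) gives $\|R-R'\|_1\le K\sqrt k\,\ell_k$. After normalizing $R'$, Eq. (1) bounds the loss of entropy by $O(\sqrt k\,\ell_k\ln(1/\ell_k))$. By Eq. (12), the two bounds give Eq. (3). ∎

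Theorem 1 also describes the capacity-achieving input of the pure-state channel $x\mapsto|x\rangle$ with real $|x|\le A$. The contrast with Smith's theorem holds at every amplitude. At the same time, Eq. (3) shows that the remote levels contribute extremely little.

## V. Nonclassical transmitters

Consider the transmitter
$$
\sqrt{1-q}\,|0\rangle_S|0\rangle_R+\sqrt q\,|1\rangle_S|1\rangle_R.\tag{13}
$$
Its output for level $t$ is
$$
|\varphi_t\rangle\langle\varphi_t|\oplus q(1-t^2),\qquad\varphi_t=(\sqrt{1-q},\,\sqrt q\,t).
$$
An *on-off cell* has level $1$ with probability $\pi$ and level $0$ with probability $\bar\pi=1-\pi$. For this cell the average output is $\sigma\oplus\bar\pi q$, where $\sigma=\pi|\varphi_1\rangle\langle\varphi_1|+\bar\pi|\varphi_0\rangle\langle\varphi_0|$ has eigenvalues
$$
\xi_\pm=\tfrac12\Big[1-\bar\pi q\pm\sqrt{(1-\bar\pi q)^2-4\pi\bar\pi q(1-q)}\Big].
$$
With $\eta(u)=-u\ln u$, the rate and its maximum are
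$$
\chi(q,\pi)=\eta(\xi_+)+\eta(\xi_-)+\eta(\bar\pi q)-\bar\pi H(q),\qquad f(q)=\max_\pi\chi(q,\pi).\tag{14}
$$

**Theorem 2.** *There is $n_0>0$ such that, for $0<n\le n_0$ and every cell $\Phi$ on $[0,1]$,*
$$
C(\Phi|n)\le f(n)-n\int t(1-t)\,d\Phi(t).\tag{15}
$$
*Consequently, at these energies, $C^*(n)=f(n)$. This value is attained by an on-off cell with the transmitter (13) at $q=n$, and every optimal cell is an on-off cell.*

**Proof.** Only Eq. (15) needs proof. We first treat the transmitter (13). We then show that using more than one photon at a time costs more than it can gain. Constants are now absolute, and $n$ is small.

### A. At most one photon

We have $\xi_-=\pi\bar\pi q(1-q)/\xi_+$, where $\xi_+$ is analytic near $q=0$ and equals $1$ there. Eq. (14) then gives, uniformly in $\pi$,
$$
\chi(q,\pi)=\pi\bar\pi\,q\ln(1/q)+O(q),\qquad\partial_q\chi(q,\pi)=\pi\bar\pi\ln(1/q)+O(1).
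$$
For small $q$, a maximizing $\pi$ therefore lies in $[1/3,2/3]$. Keeping this $\pi$ fixed and increasing $q$, we find
$$
f(n)-f(q)\ge\tfrac15(n-q)\ln(1/n)\qquad(0<q\le n).\tag{16}
$$

Fix $q$ and its maximizing $\pi$, and write $\bar\kappa=1-t^2$. The relative entropy between the output for level $t$ and $\sigma\oplus\bar\pi q$ is $G(t)=Q(t)+U(t)$, where
$$
Q(t)=-\langle\varphi_t|\ln\sigma|\varphi_t\rangle,\qquad U(t)=-\eta(1-q\bar\kappa)+q\bar\kappa\ln(\bar\kappa/\bar\pi).
$$
The function $Q$ is quadratic, with leading coefficient $q\Gamma$. By Jensen's inequality,
$$
\Gamma=-\langle1|\ln\sigma|1\rangle\ge-\ln(\pi q)\ge\ln(1/q).
$$
Moreover $|U|\le Kq$ and $U''\ge-Kq$ on $(0,1)$. Hence $G''\ge q\ln(1/q)$. Stationarity in $\pi$ gives $G(0)=G(1)=f(q)$, so
$$
G(t)\le f(q)-\tfrac12q\ln(1/q)\,t(1-t).\tag{17}
$$

### B. Arbitrary transmitters

We may purify the transmitter, since this cannot decrease $\chi$. Let $p_N$ be the distribution of its total signal photon number, and put
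$$
q=1-p_0,\qquad\varepsilon=n-q=\sum_{N\ge2}(N-1)p_N.
$$
Then $\sum_{N\ge2}p_N\le\varepsilon$ and $\sum_{N\ge2}Np_N\le2\varepsilon$. In particular $n\le p_1+2\varepsilon$.

The next reduction is in the spirit of Nair and Yen's reduction to number-diagonal probes [15]. Measure the total number $M$ of lost photons, and give both the result and the environment to the reader. This cannot decrease $\chi$. The components with $N$ incident and $M$ lost photons are mutually orthogonal, and depend on $t$ only through the factor $t^{N-M}\bar\kappa^{M/2}$. Up to a fixed isometry, the output is therefore
$$
\omega_t=\bigoplus_{M\ge0}|\psi_M\rangle\langle\psi_M|,\qquad\psi_M=\sum_{N\ge M}\sqrt{P(N,M)}\,|N\rangle,
$$
where $P(N,M)=p_N\binom NM\bar\kappa^Mt^{2(N-M)}$. Put $Z_M=\|\psi_M\|^2$. For any positive trace-class operator $\tau$ independent of $t$,
$$
\chi\le\ln\mathrm{Tr}\,\tau+\int\mathrm{Tr}[\omega_t(\ln\omega_t-\ln\tau)]\,d\Phi(t).\tag{18}
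$$
If $\varepsilon=0$, Eq. (17) already gives the bound (15) on $\chi$. For $\varepsilon>0$ we choose $\tau$ block by block, using the $\pi$ and $\sigma$ associated with $q$.

- In the block $M=0$, let $|\tilde1\rangle=\sum_{N\ge1}\sqrt{p_N/q}\,|N\rangle$. Take $\tau=\sigma$ on the span of $|0\rangle$ and $|\tilde1\rangle$. On its orthogonal complement take $\tau=\varepsilon\exp(-\hat n_\perp)$, where $\hat n_\perp$ is defined by restricting the quadratic form of $\hat n$. By min-max, the eigenvalues of $\hat n_\perp$ are at least $1,2,3,\dots$
- In the blocks $M\ge1$, take $\tau$ diagonal, with $\tau(1,1)=\bar\pi q$ and $\tau(N,M)=\varepsilon/N^3$ for $N\ge2$.

With this choice, $\mathrm{Tr}\,\tau\le1+2\varepsilon$.

*No photon lost.* Let $\mathbb E$ average over $N\ge1$ with weights $p_N/q$, and put $\bar t=\mathbb E\,t^N$. Then $\psi_0=\varphi_{\bar t}+\zeta$, where
$$
\zeta=\sum_{N\ge1}\sqrt{p_N}\,(t^N-\bar t)\,|N\rangle
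$$
lies in the complement. We have $0\le t-t^N\le\min\{1,(N-1)t(1-t)\}$ and $0\le t-\bar t\le\min\{1,\varepsilon/q\}$. Hence
$$
\|\zeta\|^2=q\,\mathrm{Var}(t^N)\le\varepsilon\,t(1-t),\qquad\langle\zeta|\hat n|\zeta\rangle\le3\varepsilon.
$$
Since $Q$ is quadratic, $Q(\bar t)=\mathbb E\,Q(t^N)-\Gamma\|\zeta\|^2$. Using $\Gamma\ge\ln(1/n)$ and $\varepsilon\ln(n/\varepsilon)\le n$, we obtain
$$
\begin{aligned}
-\langle\psi_0|\ln\tau|\psi_0\rangle&=Q(\bar t)+\|\zeta\|^2\ln(1/\varepsilon)+\langle\zeta|\hat n|\zeta\rangle\\
&\le\mathbb E\,Q(t^N)+n\,t(1-t)+3\varepsilon.
\end{aligned}
$$
Also $Z_0=1-q\bar\kappa+O(\varepsilon)$, so $Z_0\ln Z_0=-\eta(1-q\bar\kappa)+O(\varepsilon)$.

*Some photons lost.* These blocks contribute
$$
\sum_{M\ge1}\sum_{N\ge M}P(N,M)\ln\frac{Z_M}{\tau(N,M)}.
$$
Here $Z_1\le n\bar\kappa$, and $Z_M\le\varepsilon$ for $M\ge2$. Since $q-p_1\le\varepsilon$ and $q\ln(n/q)\le\varepsilon$, the term $N=M=1$ is at most $q\bar\kappa\ln(\bar\kappa/\bar\pi)+O(\varepsilon)$. The remaining terms sum to at most
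$$
3\sum_{N\ge2}p_N\ln N+\ln\frac n\varepsilon\sum_{N\ge2}Np_N\,\bar\kappa\,t^{2N-2}\le3\varepsilon+4n\,t(1-t).
$$

*The total.* The bound $|U|\le Kq$ gives $U(t)=\mathbb E\,U(t^N)+O(\varepsilon)$. Adding the blocks and applying Eq. (17) to each $t^N$, we find
$$
\begin{aligned}
\mathrm{Tr}[\omega_t(\ln\omega_t-\ln\tau)]&\le\mathbb E\,G(t^N)+5n\,t(1-t)+K\varepsilon\\
&\le f(q)-\big[\tfrac12p_1\ln(1/n)-5n\big]\,t(1-t)+K\varepsilon.
\end{aligned}
$$
Insert this in Eq. (18), and use $n\le p_1+2\varepsilon$ and Eq. (16). For $n$ below an absolute constant,
$$
\chi\le f(n)-\varepsilon-p_1\int t(1-t)\,d\Phi\le f(n)-n\int t(1-t)\,d\Phi.
$$
This holds for every transmitter, which proves Eq. (15). ∎

The two theorems also give a separation. The optimal classical cell $\Phi_c$ has levels strictly between $0$ and $1$, so
$$
C_c^*(n)=C_c(\Phi_c|n)\le C(\Phi_c|n)<C^*(n)\qquad(0<n\le n_0).
$$
Thus the quantum advantage found in Ref. [5] survives at low energy when each reader is given its own best memory.

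## VI. Conclusion

We have optimized the reading capacities of Ref. [5] over the marginal cell, for noiseless memories that modulate only the reflectivity. At every energy, classical light is best served by a countably infinite set of levels with a single accumulation point. We have found the asymptotic positions and probabilities of these levels, and the loss incurred by keeping finitely many. At low energy, optimal quantum light is best served by exactly two levels, and the capacity is given by Eq. (14).

We have not evaluated $\gamma$ or the largest admissible $n_0$. The optimal cell for quantum light at higher energy remains open. So do the effects of thermal noise and of transmitters entangled across cells.

## Appendix: Proof of Lemma 2

The recurrence gives the usual path expansion [16]. The coefficient $c_{jk}$ is a sum over paths of $j$ steps $\pm1$ that go from $0$ to $k$ and never become negative. A step from height $h$ down to $h-1$ has weight $b_h\le A^2$, and upward steps have weight $1$. Moreover $\nu_j=m_0c_{j0}$.

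We use the elementary inequality
$$
\prod_{i=1}^d\frac{j+d+i}{j+i}\le\binom{2d}d\le4^d,\tag{A1}
$$
which implies
$$
\binom{j+2d}d\sqrt{\frac{j!}{(j+2d)!}}\le\frac{2^d}{d!}.\tag{A2}
$$

**(a)** The nonzero entries of $L$ lie on the diagonals $(j+2d,j)$, and each diagonal has norm equal to the supremum of its entries. There are at most $\binom{j+2d}d$ paths with $d$ downward steps, so Eq. (A2) gives
$$
L_{j+2d,j}\le(2A^2)^d/d!.
$$
The coefficient of $x^j$ in $P_{j+2d}$ is, up to sign, a sum of $\binom{j+d}d\le\binom{j+2d}d$ products of $d$ of the $b_h$. The entries of $L^{-1}$ therefore obey the same bound in absolute value. Summing over $d$ proves (a). These bounds also hold for complex $|b_h|\le A^2$, which gives analyticity.

**(b)** The derivative $\partial_k$ marks one downward step from height $k$. If it is the $i$-th downward step, it occurs at time $k+2i-1$. So there are at most $d\binom{j+2d}{d-1}$ marked paths, and there are none unless $k\le j+d$. In that case $\binom{j+2d}{d-1}\le\frac dk\binom{j+2d}d$. Hence
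$$
\partial_kL_{j+2d,j}\le\frac{d^2}k\,\frac{(2A^2)^d}{d!},
$$
and summing over $d$ proves (b).

**(c)** Only paths that reach height $k$ contribute to $\partial_k\nu_{2p}$, so $p=k+d$ with $d\ge0$. By reflection there are at most $\binom{2p}d$ such paths. Each has weight at most $b_1\cdots b_kA^{2d}$ and contains $b_k$ at most $d+1$ times. Thus
$$
0\le\partial_k\nu_{2p}\le m_k(d+1)\binom{2p}dA^{2d}.
$$
Next, $p!^2/[(p-i)!\,(p+i)!]\le e^{-i^2/2p}$ for $|i|\le p$, so
$$
\sum_{i+j=2p}\frac1{\sqrt{i!\,j!}}\le\frac{K\sqrt p}{p!}.
$$
Finally, Eq. (A1) gives
$$
\binom{2p}d\frac{k!}{p!}=\frac1{d!}\prod_{i=1}^d\frac{2k+d+i}{k+i}\le\frac{8^d}{d!}.
$$
Combining these estimates,
$$
\sum_{ij}(\partial_kR)_{ij}\le K\ell_k\sum_{d\ge0}(d+1)\sqrt{k+d}\,\frac{(8A^2)^d}{d!}=O(\sqrt k\,\ell_k).
$$
The trace norm is at most the sum of the absolute values of the entries.

**(d)** A path of given length is determined by the heights of its successive downward steps, so $c_{j+2d,j}\le(\sum_hb_h)^d$. For each $d\ge1$ it follows that $L_{j+2d,j}\to0$ as $j\to\infty$. Thus $L-1$ is a norm-convergent sum of compact operators. Then $L^{-1}-1=-L^{-1}(L-1)$ is compact as well. ∎
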